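# Is the Optimum Stable? When a Global Minimum Repels Synthetic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Synthetic gradients can estimate a gradient more accurately than backpropagation, and sparse connectivity is one source of this advantage. We ask whether training with them can settle at a global minimum. For exact predictors and realizable regression, we determine all layered graphs and mixing weights under which no minimum can be unstable. In these cases, synthetic gradient propagation equals, in expectation, backpropagation of a filtered residual. In every other case, some linear network with a strongly convex loss has an unstable minimum, however small the synthetic share of the feedback. We also find the exact amount of mixing that well-conditioned nonlinear networks tolerate, and a sharp stability threshold in random sparse residual networks.

## 1 Introduction

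A synthetic gradient replaces the feedback that a node receives by a prediction made from local information [2]. Zhang, Tang and Koyejo [1] recently studied this rule on general layered graphs. They showed that exact predictors have smaller gradient-estimation mean squared error (MSE) than backpropagation under two conditions: $(A)$ the feedback is uncertain, for example through label noise or sparse connectivity, and $(B)$ each node's observation determines its mean feedback. Their experiments accordingly use sparse networks in which each neuron mixes synthetic and backpropagated feedback with its own weight.

This comparison is made at fixed parameters. Training moves the parameters, and the predictors move with them. Consider a minimum at which the network fits the regression function. Every mean feedback vanishes there, so $(B)$ holds, and label noise supplies $(A)$. A short distance away, however, the bias of the synthetic gradient can have the same order as the gradient itself. The bias bounds of [1] do not say which of the two prevails. Earlier convergence results concern a single predictor, and require it to see the label or to have an error smaller than the gradient [3]. This leaves a basic question:

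> *On which graphs, and with which mixing weights, is a global minimum stable under synthetic gradients?*

**The answer has three parts.**

Section 4.1 gives a complete classification through a combinatorial condition $(C)$. Group the nodes of each layer into blocks linked by shared inputs. Condition $(C)$ asks that all paths out of a block carry the same weight, and that a predictor serving one member of a block see all of it. Under $(C)$, no minimum is unstable, whatever the node functions. Without $(C)$, instability occurs already in a linear Gaussian network with at most two parameters. Trees pass the test, as do fully connected networks with one weight per layer. Overlapping convolutions fail it, as do fully connected networks with unequal per-neuron weights.

Section 4.2 asks how much mixing is safe on an arbitrary graph. When the first layer is trained, we give the exact worst-case limit in terms of the condition numbers of the downstream Jacobians.

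Section 5 shows that instability needs no adversary. In a random sparse residual network with $k$ synthetic layers, it sets in exactly when the mixing weight $\lambda$ satisfies
$$\frac{2\sqrt\lambda}{1+\lambda}<\frac{\cos(\pi/k)}{\cos(\pi/2k)} .$$
For each fixed $\lambda\in(0,1)$, the fraction of stable neurons in a wide network tends to $2^{2-d}$ with depth, where $d$ is the input dimension.

The appendix contains related work and all proofs.

## 2 Synthetic Gradients as Products of Projections

An exact predictor is a conditional expectation, and hence an orthogonal projection in $L^2$. Feedback that passes through several predictors is multiplied by several projections. In a deterministic chain, each node knows no more than its predecessor, so the projections are nested. In a sparse graph, successive nodes on a path see different side information. Their projections need not commute, and their product can have a negative eigenvalue.

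For example, let $(\zeta,\xi)\in\mathbb R\times\mathbb R^2$ be standard Gaussian. A neuron computes $s=\zeta+\theta^\top\xi$, and three further nodes copy $s$ to the output. The label is $\zeta$ plus independent noise, so the loss is $\frac12\|\theta\|^2$ plus a constant.

Suppose the $j$-th copying node also sees $e_j^\top\xi$, where the unit vectors $e_1,e_2,e_3$ point at $0^\circ,60^\circ,120^\circ$. To first order in $\theta$, the mean fully synthetic gradient is $P_1P_2P_3\theta$, where $P_j=e_je_j^\top$. The nonzero eigenvalue of this matrix is
$$\cos60^\circ\cos60^\circ\cos120^\circ=-\tfrac18 .$$
Every predictor is exact, and training moves away from the only minimum.

## 3 Problem Formulation: Mean Dynamics and Stability

We use the framework of [1] with deterministic nodes. Let $G$ be a directed graph with layers $V_0,\dots,V_L$ and edges between consecutive layers. The input nodes in $V_0$ hold independent random vectors. Dependent features are modeled by placing them in one input node.

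Every other node $v$ has a nonempty parent set $\mathrm{pa}(v)$, observes $z_v=(x_u)_{u\in\mathrm{pa}(v)}$, and outputs a vector $x_v=f_v(z_v;\theta_v)$. The parameter $\theta_v$ may be empty. Layers $1,\dots,L-1$ are *hidden*. Each terminal $o\in V_L$ has a label $y_o$ and receives the feedback $g_o=x_o-y_o$ from the loss $\frac12\sum_o\mathbb E\|x_o-y_o\|^2$.

Write $J_u^c=(\partial x_c/\partial x_u)^\top$ for an edge $u\to c$, and $J_v^\theta=(\partial x_v/\partial\theta_v)^\top$. Let $J_v^o$ be the total transposed Jacobian from $v$ to $o$, and let $\Phi_o$ stack the matrices $J_v^\theta J_v^o$ over $v$. The true gradient is $\sum_o\mathbb E[\Phi_og_o]$. For random vectors, $\langle\cdot,\cdot\rangle$ and angles refer to $L^2$.

**Definition 1 (Oracle Synthetic Gradient [1]).** Given edge weights $\lambda_u^c\in[0,1]$, set $\tilde g_o=g_o$ at the terminals and
$$\tilde g_u=\sum_{c:\,u\to c}J_u^c\Big(\lambda_u^c\,\tilde g_c+(1-\lambda_u^c)\,\mathbb E[\tilde g_c\mid z_c]\Big).\tag{1}$$
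The mean update is $F(\theta)=(\mathbb E[J_v^\theta\tilde g_v])_v$, with every conditional expectation taken at the current $\theta$.

Backpropagation is the case $\lambda\equiv1$.

**Definition 2 (Instance).** An instance on $G$ consists of differentiable node functions, a data distribution and a parameter $\theta^\star$ such that:

- $\mathbb E[y_o\mid\text{inputs}]=x_o(\theta^\star)$ for each terminal $o$.
- Near $\theta^\star$, the $J_u^c$ are bounded, the $J_v^\theta$ and $g_o$ are square integrable, and $\theta\mapsto x_o$ is continuously differentiable into $L^2$ with derivative $\Phi_o^\top$.
- The Hessian $H=\sum_o\mathbb E[\Phi_o\Phi_o^\top]$ at $\theta^\star$ is positive definite.

An instance is *linear Gaussian* if the inputs are standard Gaussian and every $f_v$ is linear in $z_v$.

Thus $\theta^\star$ is a global minimum, and $F(\theta^\star)=0$. With $\delta=\theta-\theta^\star$,
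$$\mathbb E[g_o\mid\text{inputs}]=\Phi_o^\top\delta+o(\|\delta\|)\quad\text{in }L^2.\tag{2}$$

**Definition 3 (Stability).** The minimum is *attracting* if, for all small $\eta>0$, the iteration $\theta\leftarrow\theta-\eta F(\theta)$ converges geometrically to $\theta^\star$ from every nearby start. It is *unstable* if $F$ is continuously differentiable near $\theta^\star$ and $M=DF(\theta^\star)$ has an eigenvalue with negative real part.

At an unstable minimum and for small $\eta$, almost every nearby trajectory leaves a fixed neighborhood, by the center-stable manifold theorem [15]. Under backpropagation, every instance is attracting.

## 4 Conditions for a Stable Minimum

Fix a terminal $o$, and let $G_o$ be the subgraph formed by $o$ and its ancestors.

**Definition 4 (Blocks).** Two non-input nodes in the same layer of $G_o$ are *related* if they have a common input ancestor. The *blocks* of that layer are the connected components of this relation. The *weight* of a directed path is the product of its mixing weights.

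**Definition 5.** The pair $(G,\lambda)$ satisfies **condition $(C)$** if the following hold in $G_o$ for every terminal $o$.

- **(C.1) Balanced weights.** All paths to $o$ that start in the same block have the same weight.
- **(C.2) Whole-block observation.** If $u$ is hidden and $\lambda_u^c<1$, then every node in the block of $u$ is a parent of $c$.

Unlike $(B)$, this condition does not involve the node functions or the labels. It can be checked before training.

### 4.1 A Complete Classification

Let $\Lambda$ be the smallest weight of a path from a non-input node to a terminal.

**Theorem 1.** *Under $(C)$, every instance has self-adjoint operators $0\preceq T_o\preceq I$ on $L^2$, depending on $\theta$, such that*
$$F(\theta)=\sum_o\mathbb E[\Phi_o\,T_og_o].\tag{3}$$
*Moreover,*
$$\delta^\top F(\theta)\ge\Lambda\,\delta^\top H\delta-o(\|\delta\|^2).\tag{4}$$
*Hence $\theta^\star$ is never unstable, and it is attracting if $\Lambda>0$.*

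The point of (3) is that one filter $T_o$ serves the parameters of every node. The predictors act at different places in the graph, but their combined effect is to smooth the residual once and then backpropagate it.

**Theorem 2.** *If $(C)$ fails, there is a linear Gaussian instance on $G$, with at most two parameters and a strongly convex quadratic loss, for which $\det M<0$. Its minimum is unstable. It remains unstable under every fixed positive definite preconditioner. It also remains unstable when the oracles are replaced by linear predictors trained alongside $\theta$ by least-squares gradient flow, at any positive rates.*

Together, the theorems say that **$(G,\lambda)$ admits an unstable minimum if and only if $(C)$ fails.** Some cases can be read directly from Definition 5.

| Graph | Mixing weights | $(C)$ |
|---|---|---|
| Fully connected | One per layer | Holds |
| At most one path from each input to each terminal, as in trees and butterflies | Arbitrary | Holds |
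| One hidden layer, read by terminal experts | Constant | Holds |
| Fully connected | Positive, differing between two neurons of a hidden layer | Fails |
| Stride-one convolutions, window at least 2, $L\ge3$ | Constant, below 1 | Fails |

Suppose in particular that there is one input node, so the features may be arbitrarily dependent, and that every node feeds a single terminal. For any constant $\lambda<1$, condition $(C)$ then holds exactly when layers $2,\dots,L$ are fully connected. A single missing edge permits instability.

### 4.2 How Much Mixing Is Safe on an Arbitrary Graph?

Theorem 2 applies to weights arbitrarily close to 1. A guarantee on general graphs must therefore restrict the instance. We consider training the first layer below a fixed, possibly nonlinear network.

Let all edges into layer $l$ have weight $\lambda_l\in(0,1]$. Let $B_l$ be the Jacobian of the output layer with respect to layer $l$. Call the instance *$\kappa$-conditioned* if there are constants $\sigma_l>0$ such that
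$$\sigma_l\|a\|\le\|B_la\|\le\kappa_l\sigma_l\|a\|\qquad(2\le l\le L)$$
for all vectors $a$, almost surely, for all $\theta$ near $\theta^\star$. Here $\kappa_l\ge1$ and $\kappa_L=1$. Define
$$\Theta=\sum_{l=2}^L2\arctan\Big(\kappa_l\,\frac{1-\sqrt{\lambda_l}}{1+\sqrt{\lambda_l}}\Big).$$

**Theorem 3.** *Suppose that only the first layer has parameters. If $\Theta<\pi/2$, every $\kappa$-conditioned instance on every graph is attracting. If $\Theta>\pi/2$, some $\kappa$-conditioned linear Gaussian instance with three scalar nodes in each non-input layer is unstable.*

Each summand is the largest angle through which one layer of predictors can turn the feedback. For a common weight $\lambda$ and a common hidden-layer bound $\kappa$, the safe range as $L\to\infty$ is $1-\lambda<(\pi+o(1))/(\kappa L)$.

## 5 An Example: Random Sparse Residual Networks

The SparseNet architecture of [1] combines residual connections with randomly chosen parents. We study a linear version whose residual branches are held at zero.

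The input is $x\sim\mathcal N(0,I_d)$. The first layer has $m$ neurons $w_i^\top x$, and all the $w_i$ are trained. It is followed by $k\ge3$ layers of $m$ neurons. Neuron $(l,i)$ copies neuron $(l-1,i)$. It also observes $K$ other neurons of layer $l-1$, chosen uniformly and independently for each $(l,i)$, where $1\le K\le d-2$.

Terminal $i$ has label $w_i^{\star\top}x$ plus independent centered noise. The $w_i^\star$ are independent standard Gaussian vectors, drawn once with the graph. Every edge has weight $\lambda$.

The loss is $\frac12\sum_i\|w_i-w_i^\star\|^2$ plus a constant, so one exact gradient step solves the problem. At the minimum, each synthetic gradient sample is $\lambda^k$ times the backpropagated one. The MSE criterion there favors the smallest possible $\lambda$.

The matrix $M$ is block diagonal, with one block $M_i$ for each first-layer neuron. Call neuron $i$ *unstable* if $M_i$ has an eigenvalue with negative real part. Define $\lambda_k^\star\in(0,1)$ by
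$$\frac{2\sqrt{\lambda_k^\star}}{1+\lambda_k^\star}=\frac{\cos(\pi/k)}{\cos(\pi/2k)}.$$

**Theorem 4.** *In this network:*

1. *If $\lambda>\lambda_k^\star$, the minimum is almost surely attracting, at every width.*
2. *If $\lambda<\lambda_k^\star$, the fraction of unstable neurons converges in probability, as $m\to\infty$, to a constant $q(\lambda,k,K,d)>0$.*
3. *For every fixed $\lambda\in(0,1)$, we have $q(\lambda,k,K,d)\to1-2^{2-d}$ as $k\to\infty$.*

The threshold depends on neither $d$ nor $K$. It starts at $\lambda_3^\star=5-2\sqrt6\approx0.101$ and satisfies $1-\lambda_k^\star\sim\sqrt3\,\pi/k$. An equal mixture, $\lambda=\frac12$, is safe for eight synthetic layers and fails for nine.

The proof of part 3 gives more. At large depth, the $d-1$ nontrivial eigenvalues of $M_i$ are real, and their signs behave like fair coins conditioned to have a positive product. Training then moves away from the minimum in about half of all directions.

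## 6 Discussion, Limitations, and Future Work

Sparse connectivity and per-neuron weights can lower the gradient MSE, and they are also the two ways of violating $(C)$. The theorems suggest two remedies. One can let each predictor see its whole block and tie the weights within blocks, which gives up some pooling. In the setting of Theorem 3, one can instead shrink the synthetic share in proportion to the inverse depth.

Our results concern local mean dynamics near nondegenerate realizable minima, with deterministic nodes and fixed mixing weights. Failure of $(C)$ means that some instance is unstable, and a particular task may still be stable. In Theorem 4, the width needed to see an unstable neuron may be very large when $d$ is large or $\lambda$ is near the threshold. We report no experiments. Stochastic nodes, adaptive weights and manifolds of minima remain open.

# Appendix

## A Related Work

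**Synthetic gradients.** Jaderberg et al. [2] introduced the method. The graph framework, the edge weights and the oracle (1) come from [1], which bounds bias and MSE at fixed parameters. The closest work on dynamics is that of Czarnecki et al. [3]. For one module, they study which critical points are preserved. They prove convergence when the prediction error is dominated by the gradient, and for linear models with label-conditioned modules. Weber et al. [4] give Markov conditions under which gradient critics on a graph are unbiased. Theorem 1 allows any number of biased predictors. We know of no earlier necessary and sufficient condition for stability.

**Other unstable learning rules.** Kunin et al. [5] show in a two-weight model that only some minima attract feedback alignment. Vastola [6] studies instability caused by noisy, intermittent gradients. In our setting the Jacobians and predictors are exact, and the instability is in the mean.

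**Mathematical tools.** Theorem 3 uses the Kantorovich and Wielandt inequalities [7] and the classical idea of adding operator angles [8]. That products of positive definite matrices can rotate vectors goes back to Ballantine [9]; see [10] for a recent construction. The cyclic averaging in Lemma 2 follows the polygon bound for Bargmann invariants in [11]. Lemma 3 adapts the QR and principal-minor arguments of [12, 13]. Reddy proves that the spectrum becomes real for bi-invariant factors. Our factors are invariant only under conjugation, and we also need the signs.

## B Proof of Theorem 1

Recursion (1) is linear in the terminal feedback. We may therefore fix one terminal $o$, set the other feedbacks to zero, and work in $G_o$.

**Step 1: the blocks form a tree.** Each hidden node has a child, and children of related nodes are related. So the children of a hidden block $C$ all lie in one block $C^+$. Write $C\preceq C'$ if $C'$ is reached from $C$ by zero or more such steps.

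Let $I(C)$ be the set of input ancestors of $C$. Then $I(C)\subseteq I(C^+)$, and distinct blocks of one layer have disjoint input sets. Hence any two incomparable blocks have disjoint input sets.

Let $\Lambda_C$ be the common weight in (C.1), with $\Lambda_{\{o\}}=1$. Put $\lambda_C=\Lambda_C/\Lambda_{C^+}$ if $\Lambda_{C^+}>0$, and $\lambda_C=1$ otherwise. In the first case, every edge leaving $C$ has weight $\lambda_C$. In both cases $\Lambda_C=\prod_{C'\succeq C}\lambda_{C'}$. All products over blocks run over hidden blocks.

**Step 2: commuting projections.** For a hidden block $C$, let $\mathcal G_C$ be generated by $x_C=(x_u)_{u\in C}$ and the inputs outside $I(C)$. Let $E_C=\mathbb E[\,\cdot\mid\mathcal G_C]$. We need three facts.

(i) *Every node variable in the layer of $C$ or a later layer is $\mathcal G_C$-measurable.* Indeed, the other nodes of that layer depend only on inputs outside $I(C)$.

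(ii) *The $E_C$ commute.* If $C\preceq C'$, then $\mathcal G_{C'}\subseteq\mathcal G_C$. For incomparable blocks, the projections act on disjoint sets of independent inputs.

(iii) *If $u\in C$, $\lambda_u^c<1$, and $\omega\in L^2$ is a function of the inputs in $I(C)$, then $\mathbb E[\omega\mid z_c]=E_C\omega$.* Independence gives $E_C\omega=\mathbb E[\omega\mid x_C]$. By (C.2) and (i), we also have $\sigma(x_C)\subseteq\sigma(z_c)\subseteq\mathcal G_C$.

Define
$$T_C=\lambda_CI+(1-\lambda_C)E_C,\qquad T_{\succeq C}=\prod_{C'\succeq C}T_{C'},\qquad T_o=\prod_CT_C .$$
For each edge $u\to c$ leaving $C$, the operator $S_u^c=\lambda_u^cI+(1-\lambda_u^c)E_C$ satisfies
$$S_u^c\,T_{\succeq C^+}=T_{\succeq C}.\tag{5}$$
If $\Lambda_{C^+}>0$, this holds because $S_u^c=T_C$. Otherwise $T_{\succeq C^+}$ has a factor $E_{C'}$ with $C'\succeq C^+$, and this factor absorbs both $S_u^c$ and $T_C$.

**Step 3: moving the predictors to the output.** We claim that, for $u\in C$ and every square-integrable function $\omega$ of the inputs in $I(C)$,
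$$\langle\omega,\tilde g_u\rangle=\langle\omega,J_u^oT_{\succeq C}\,g_o\rangle.\tag{6}$$
This is trivial for $u=o$. Assume it for $C^+$. Since $J_u^c$ is a function of $z_c$,
$$\begin{aligned}
\langle\omega,\tilde g_u\rangle
&=\sum_c\big\langle (J_u^c)^\top S_u^c\omega,\ \tilde g_c\big\rangle&&\text{by (1) and (iii)}\\
&=\sum_c\big\langle S_u^c\omega,\ J_u^cJ_c^o\,T_{\succeq C^+}g_o\big\rangle&&\text{by induction}\\
&=\sum_c\big\langle\omega,\ J_u^cJ_c^o\,S_u^cT_{\succeq C^+}g_o\big\rangle&&\text{by (i).}
\end{aligned}$$
The induction applies because $(J_u^c)^\top S_u^c\omega$ depends only on inputs in $I(C^+)$. Now (5) and the chain rule give (6).

**Step 4: one filter for all nodes.** Let $v\in C$ and $\Phi_{o,v}=J_v^\theta J_v^o$. Taking the rows of $J_v^\theta$ as $\omega$ gives $F_v=\mathbb E[\Phi_{o,v}T_{\succeq C}g_o]$. We show that
$$E_{C'}\Phi_{o,v}=\Phi_{o,v}\qquad\text{whenever }C'\not\succeq C.\tag{7}$$

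The matrix $\Phi_{o,v}$ is a function of observations $z_u$ with $u$ in blocks $C''\succeq C$. If $C'$ lies in an earlier layer than $C''$, then $z_u$ is $\mathcal G_{C'}$-measurable by (i). Otherwise $C'$ and $C''$ are incomparable, and $z_u$ depends only on inputs outside $I(C')$. This proves (7).

By self-adjointness, we may thus replace $T_{\succeq C}$ by $T_o$. Summing over terminals gives (3).

**Step 5: stability.** For a set $\mathcal A$ of hidden blocks, let
$$Q_{\mathcal A}=\prod_{C\in\mathcal A}(I-E_C)\prod_{C\notin\mathcal A}E_C .$$
These are mutually orthogonal projections that sum to $I$. On the range of $Q_{\mathcal A}$, the operator $T_o$ is multiplication by $\prod_{C\in\mathcal A}\lambda_C$.

If $v\in C$ and $Q_{\mathcal A}\Phi_{o,v}\ne0$, then (7) forces $\mathcal A\subseteq\{C':C'\succeq C\}$. The multiplier is then at least $\Lambda_C\ge\Lambda$. Therefore
$$\langle\Phi_o^\top\delta,T_o\Phi_o^\top\delta\rangle\ge\Lambda\,\mathbb E\|\Phi_o^\top\delta\|^2.$$
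With (2), (3) and the continuity of $\Phi_o$, this gives (4) and $\|F(\theta)\|=O(\|\delta\|)$.

If $M$ exists, (4) implies $M+M^\top\succeq0$, so no eigenvalue has negative real part. If $\Lambda>0$, there are $c,c'>0$ such that, near $\theta^\star$,
$$\|\delta-\eta F(\theta)\|^2\le(1-2c\eta+c'\eta^2)\|\delta\|^2.$$
So the minimum is attracting. ∎

## C Proof of Theorem 2

Choose a terminal $o$ for which $(C)$ fails.

**A common construction.** Let $\xi$ be a vector of input coordinates, and let the $\zeta_j$ be further input coordinates. All are independent standard Gaussians. We copy them along paths to selected nodes of one hidden layer. These nodes compute one or two *signals*
$$s_j=\zeta_j+\theta_jA_j,$$
where the $A_j$ are linearly independent linear forms in $\xi$.

Signal $s_j$ is copied, in its own coordinate, along one path $\pi_j$ to $o$. From the selected layer onward, nodes also carry specified *side variables*, which are fixed linear forms in $\xi$. They carry nothing else. The terminal outputs $\sum_js_j$, and its label is $\sum_j\zeta_j$ plus independent Gaussian noise. Unused nodes and all other labels are zero. The loss is $\frac12\mathbb E(\sum_j\theta_jA_j)^2$ plus a constant, and $\theta^\star=0$.

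The signals and a basis of the side variables are linearly independent for every $\theta$. Each observation therefore has constant rank, and conditioning acts on linear forms by a projection that is smooth in $\theta$. At $\theta=0$, conditioning on $z_c$ maps a linear form in $\xi$ to its projection $P_c$ onto the side variables that $c$ sees. The mean feedback is $\sum_j\theta_jA_j$, so
$$M_{ij}=\langle A_i,R_iA_j\rangle,\qquad R_i=\prod_{(u\to c)\in\pi_i}\big(\lambda_u^cI+(1-\lambda_u^c)P_c\big),\tag{8}$$
with the first edge of the path on the left.

**Case 1: (C.1) fails.** Blocks are connected. Hence there are related nodes $u_1,u_2$, possibly equal, with paths $\pi_1,\pi_2$ of different weights $\alpha_1,\alpha_2$. Place $\xi\in\mathbb R^2$ and $\zeta_1,\zeta_2$ in a common input ancestor. Compute $s_j$ at $u_j$, and carry the side variable $\xi_1$ along both paths. In the basis $(\xi_1,\xi_2)$, we have $R_i=\mathrm{diag}(1,\alpha_i)$.

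Take $A_i=\xi_1+t_i\xi_2$ with $t_1=1+\alpha_2$ and $t_2=1+\alpha_1$. Then $M_{ij}=1+\alpha_it_it_j$, and
$$\det M=(t_1-t_2)(\alpha_1t_1-\alpha_2t_2)=-(\alpha_1-\alpha_2)^2<0.\tag{9}$$

**Case 2: some hidden $u$ has $\lambda_u^c<1$, and some $w\notin\mathrm{pa}(c)$ is related to $u$.** Use a common input ancestor as before. Let $\pi_1$ start with $u\to c$ and carry $\xi_1$. Let $\pi_2$ start at $w$ and carry both $\xi_1$ and $\xi_2$.

Then $R_2=I$ and $R_1=\mathrm{diag}(1,\alpha_1)$. Here $\alpha_1$ is the product of the weights of those edges of $\pi_1$ whose head does not see $\xi_2$. The first edge is one of them, so $\alpha_1<1$. Equation (9) applies with $\alpha_2=1$.

**Case 3: neither case above occurs.** Then (C.2) fails at an edge $u\to c$ of weight $\lambda<1$. Take a shortest chain $u=u_0,u_1,\dots,u_r$ of successively related nodes with $u_r\notin\mathrm{pa}(c)$. Then $r\ge2$, and $u_0,\dots,u_{r-1}$ are parents of $c$. Let $i_j$ be a common input ancestor of $u_{j-1}$ and $u_j$. By minimality, the $i_j$ are distinct.

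Every path from $c$ to $o$ has weight zero. Otherwise (C.1) would give $\lambda_{u_{r-1}}^c=\lambda<1$, which is Case 2. In particular $c\ne o$.

Let input $i_j$ hold $\xi^j\in\mathbb R^2$, and let $i_1$ also hold $\zeta$. Assign the outputs as follows.

- Node $u_0$ computes one signal, with $A=a^\top\xi^1$.
- Node $u_j$ outputs $\xi^j-\xi^{j+1}$ for $1\le j<r$.
- Node $u_r$ outputs $\xi_1^r$, which is carried along a path $\pi'$ to $o$.
- Node $c$ sums its side variables to form $\tau=(1,1)(\xi^1-\xi^r)$. The signal and $\tau$ are carried along a path $\pi$ from $c$ to $o$.

In each layer that $\pi$ visits, the nodes of $\pi$ and $\pi'$ share the ancestor $i_r$. Since Case 2 is excluded, the head of any edge of $\pi$ with weight below 1 sees both $\tau$ and $\xi_1^r$. Let $Q$ project onto their span. As $\pi$ has weight zero, its factors in (8) multiply to $Q$. Thus $R=(\lambda I+(1-\lambda)P_c)Q$.

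Let $\bar\xi=r^{-1}\sum_j\xi^j$ and $a=(1,t-1)^\top$. The range of $Q$ has the orthogonal basis $\xi_1^r$ and $\nu=\xi_1^1+\xi_2^1-\xi_2^r$. Hence $QA=t\nu/3$. Also $P_cA=A-a^\top\bar\xi$. Therefore
$$M=\Big\langle A-(1-\lambda)a^\top\bar\xi,\ \frac t3\nu\Big\rangle=\frac t3\Big(t-\frac{1-\lambda}r\Big).$$
This is negative for $t=(1-\lambda)/(2r)$.

**Preconditioners and learned predictors.** A real matrix with negative determinant has a negative eigenvalue. This covers $M$, and $PM$ for every $P\succ0$.

Now give node $c$ the predictor $W_c\bar z_c$, where $\bar z_c$ is a fixed maximal linearly independent set of coordinates of $z_c$. The joint mean flow is
$$\dot\theta_v=-\mathbb E[J_v^\theta\tilde g_v],\qquad\dot W_c=-\eta_c\,\mathbb E[(W_c\bar z_c-\tilde g_c)\bar z_c^\top].$$
It has an equilibrium at zero. Let $-\mathcal M$ be its Jacobian there.

The feedback $\tilde g_c$ depends only on predictors in later layers. So the $W$-block of $\mathcal M$ is block triangular with positive definite diagonal blocks, and its determinant is positive. Solving $\dot W=0$ gives the oracle, because all variables are jointly Gaussian. By implicit differentiation, the Schur complement of the $W$-block is $M$. Hence $\det\mathcal M<0$. ∎

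## D Proof of Theorem 3

**Lemma 1 (Kantorovich).** *If $T$ is self-adjoint with spectrum in $[\lambda,1]$ and $a$ is a unit vector, then $\langle a,Ta\rangle\ge\frac{2\sqrt\lambda}{1+\lambda}\|Ta\|$.*

*Proof.* Since $(T-\lambda I)(I-T)\succeq0$, we have $(1+\lambda)\langle a,Ta\rangle\ge\|Ta\|^2+\lambda\ge2\sqrt\lambda\,\|Ta\|$. ∎

Equivalently, the angle $\beta$ between $a$ and $Ta$ satisfies $\tan(\beta/2)\le(1-\sqrt\lambda)/(1+\sqrt\lambda)$. Let $\alpha_l$ be the $l$-th summand of $\Theta$. In this section, norms of random vectors are $L^2$ norms.

**The case $\Theta<\pi/2$.** Stack the nodes of each layer. Recursion (1) becomes
$$\tilde g_{l-1}=J_lT_l\tilde g_l,\qquad T_l=\lambda_lI+(1-\lambda_l)P_l .$$
Here $J_l$ is the transposed layer Jacobian, and the orthogonal projection $P_l$ conditions each component $c$ on $z_c$.

For a parameter direction $h$, set
$$A_1=(J^\theta)^\top h,\qquad A_l=T_lJ_l^\top A_{l-1},\qquad U_l=B_lA_l .$$
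Then $U_1=(\Phi_o^\top h)_o$ and $h^\top F=\langle U_L,g\rangle$. With $a=J_l^\top A_{l-1}$, we have $U_{l-1}=B_la$ and $U_l=B_lT_la$. Hence
$$(\lambda_l/\kappa_l)\|U_{l-1}\|\le\|U_l\|\le\kappa_l\|U_{l-1}\|.\tag{10}$$

Let $\hat a,\hat b$ be the normalizations of $a$ and $T_la$. Lemma 1 gives
$$\frac{\|B_l\hat a-B_l\hat b\|}{\|B_l\hat a+B_l\hat b\|}\le\kappa_l\frac{\|\hat a-\hat b\|}{\|\hat a+\hat b\|}\le\tan\frac{\alpha_l}2<1 .$$
So the angle $\beta'$ between $U_{l-1}$ and $U_l$ is acute. For two vectors at an acute angle $\beta'$, the law of cosines shows that the ratio on the left is at least $\tan(\beta'/2)$, whatever their lengths. Thus $\beta'\le\alpha_l$.

By the triangle inequality for angles, $\langle U_L,U_1\rangle\ge\cos\Theta\,\|U_L\|\|U_1\|$. Take $h=\delta$ and use (2), (10) and $H\succ0$. This gives $\delta^\top F\ge c\|\delta\|^2$ near $\theta^\star$, for some $c>0$. The upper bound in (10), for general $h$, gives $\|F\|=O(\|\delta\|)$. The minimum is attracting, as in Appendix B.

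**The case $\Theta>\pi/2$.** Let $D_l=\mathrm{diag}(1,\lambda_l)$. The direction $a=(\sqrt{\lambda_l},1)^\top$ gives equality in Lemma 1. Let the $2\times2$ matrix $\bar B_l$ fix the bisector of $a$ and $D_la$, and stretch the perpendicular direction by $\kappa_l$. Then $\bar B_lD_l\bar B_l^{-1}$ turns $\bar B_la$ through exactly $\alpha_l$.

Moving $a$ toward a coordinate axis, with $\bar B_l$ fixed, produces every smaller angle. Multiplying $\bar B_l$ on the left by an orthogonal matrix lets us prescribe the turned direction and the sense of the turn. We can therefore choose the $\bar B_l$ so that the vectors
$$U_l=\bar B_lD_l\bar B_l^{-1}U_{l-1}$$
all turn counterclockwise, through a total angle in $(\pi/2,\pi)$. Since $\kappa_L=1$, the matrix $\bar B_L$ is orthogonal, and a common orthogonal change of coordinates makes it $I$. Set $\bar B_1=I$.

Take a standard Gaussian input $(\zeta,\xi)\in\mathbb R^2\times\mathbb R$, and let the first layer be $(\zeta+\theta\xi U_1,\ \xi)$. In each later layer, the first two nodes apply $\bar B_l^{-1}\bar B_{l-1}$ to the first two coordinates, and the third copies $\xi$. Node 1 has all three nodes as parents, node 2 has the first two, and node 3 has the third. The labels are the outputs at $\theta=0$.

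This instance is $\kappa$-conditioned, since $B_l=\bar B_l\oplus1$. All observations have constant rank, so $F$ is smooth. At $\theta=0$, node 1 sees $\xi$, while the observation of node 2 is independent of $\xi$. So $T_l$ acts as $D_l$ on multiples of $\xi$ in the first two coordinates. It follows that $M=U_L^\top U_1<0$. ∎

## E Proof of Theorem 4

The feedback at neuron $(l-1,i)$ comes only from $(l,i)$. Let $P_{l,i}$ project onto the span of those $w_j$ for which $(l-1,j)$ is a parent of $(l,i)$. Gaussian conditioning gives
$$F_i=T_{2,i}\cdots T_{k+1,i}\,(w_i-w_i^\star),\qquad T_{l,i}=\lambda I+(1-\lambda)P_{l,i}.$$

Almost surely, any $K+1$ of the $w_j^\star$ are linearly independent. So $F$ is smooth near the minimum, and $M_i$ is the displayed product evaluated there. Each factor fixes $w_i^\star$. On the orthogonal complement, of dimension $p=d-1\ge K+1$, each factor is $\lambda I+(1-\lambda)P$ for a rank-$K$ projection $P$.

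### E.1 Above the Threshold

**Lemma 2.** *Let $k\ge3$ and $\lambda>0$, and let $T_1,\dots,T_k$ be real symmetric matrices with spectrum in $[\lambda,1]$. If $T_k\cdots T_1$ has an eigenvalue with argument $\varphi\in[0,\pi]$, then*
$$\frac{2\sqrt\lambda}{1+\lambda}\cos\frac{\pi-\varphi}k\le\cos\frac\pi k .$$

*Proof.* Let $v_0$ be a complex unit eigenvector, and put $v_j=T_jv_{j-1}/\|T_jv_{j-1}\|$. Then $v_k=e^{i\varphi}v_0$. Define a unitary map and a unit vector by
$$U(u_0,\dots,u_{k-1})=(u_1,\dots,u_{k-1},e^{i\varphi}u_0),\qquad v=k^{-1/2}(v_0,\dots,v_{k-1}).$$
By Lemma 1, the number $v^*Uv=k^{-1}\sum_jv_{j-1}^*v_j$ is real and at least $2\sqrt\lambda/(1+\lambda)$.

The unitary $U'=e^{i(\pi-\varphi)/k}U$ satisfies $(U')^k=-I$. Its eigenvalues therefore have real part at most $\cos(\pi/k)$. The same bound holds for $\operatorname{Re}v^*U'v$, which is the claim. ∎

The matrix $M_i$ is real, and it is invertible for $\lambda>0$. If it has an eigenvalue with nonpositive real part, Lemma 2 applies with $\varphi\ge\pi/2$ and gives $\lambda\le\lambda_k^\star$. This proves part 1.

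### E.2 Below the Threshold

Let $P_1,\dots,P_k$ be independent uniform rank-$K$ projections of $\mathbb R^p$, and let $T_j=\lambda I+(1-\lambda)P_j$. Define $q$ as the probability that $T_k\cdots T_1$ has an eigenvalue with negative real part.

Fix two neurons. With probability $1-O(1/m)$, their own indices and their $2kK$ sampled parent indices are all distinct. Given this event, their two blocks are independent, and each is unstable with probability $q$ by rotational invariance. Chebyshev's inequality shows that the unstable fraction converges to $q$ in probability.

It remains to show that $q>0$ for $\lambda<\lambda_k^\star$. In the plane, let $D=\mathrm{diag}(1,\lambda)$, let $R$ be the rotation by $\pi/k$, and take $T_j=R^jDR^{-j}$. Then
$$T_k\cdots T_1=R^k(DR^{-1})^k=-(DR^{-1})^k.$$
The matrix $DR^{-1}$ has determinant $\lambda$ and trace
$$(1+\lambda)\cos(\pi/k)>2\sqrt\lambda\cos(\pi/2k).$$
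So it has either a positive eigenvalue or the eigenvalues $\sqrt\lambda\,e^{\pm i\omega}$ with $0<\omega<\pi/2k$. In both cases $T_k\cdots T_1$ has an eigenvalue with negative real part.

Extend these projections to $\mathbb R^p$ by a fixed rank-$(K-1)$ projection on the other coordinates. Instability is an open condition, and the uniform law has full support. Hence $q>0$, which proves part 2.

### E.3 Large Depth

We use the Kawada–Itô theorem [14] in the following form. If the support of a probability measure on a compact metrizable group contains the identity and generates a dense subgroup, then its convolution powers converge weakly to Haar measure.

**Lemma 3.** *Fix $0<\lambda<1$ and $1\le K\le p-1$, and let the random matrices $T_j$ be as in Section E.2. With probability tending to one as $k\to\infty$, the eigenvalues of $T_k\cdots T_1$ are real and have distinct moduli. Their signs, ordered by modulus, converge in law to the uniform distribution on sign vectors with product $+1$.*

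*Proof.* **QR decomposition.** Set $O_0=I$ and factor
$$O_{j-1}^\top T_jO_{j-1}=Q_jR_j,\qquad O_j=O_{j-1}Q_j .$$
Here $Q_j\in SO(p)$, and $R_j$ is upper triangular with positive diagonal. The law of $T_j$ is invariant under conjugation, so the pairs $(Q_j,R_j)$ are independent copies of one pair $(Q,R)$. Moreover,
$$T_k\cdots T_1=O_kR_k\cdots R_1 .$$
The entries of $R$ are bounded by 1, and its diagonal entries are at least $\lambda$.

For $i<p$, consider rank-$K$ projections that are diagonal except for a rank-one block in coordinates $i,i+1$. Within this family, $Q$ ranges over an interval of rotations of that plane, including the identity. Also $R_{i,i+1}=(1-\lambda^2)P_{i,i+1}/R_{ii}$ is not identically zero. By continuity and full support, the law of $Q$ satisfies the hypothesis of Kawada–Itô on $SO(p)$, and $R_{i,i+1}\ne0$ with positive probability.

**Distinct growth rates.** Write $T=QR$. The distances from $Te_i$ and $Te_{i+1}$ to the span of $Te_1,\dots,Te_{i-1}$ are $R_{ii}$ and $(R_{i,i+1}^2+R_{i+1,i+1}^2)^{1/2}$. By invariance they have the same law. Hence $\gamma_i=\mathbb E\log R_{ii}$ is strictly decreasing in $i$.

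Write $R_k\cdots R_1=D_kN_k$, with $D_k$ diagonal and $N_k$ unit upper triangular. The strong law gives $(D_k)_{ii}=e^{k\gamma_i+o(k)}$ almost surely. In the recursion
$$N_k=(D_k^{-1}R_kD_{k-1})N_{k-1},$$
the first factor is unit upper triangular. For $a<b$, its $(a,b)$ entry has modulus at most $e^{k(\gamma_b-\gamma_a)+o(k)}$. These bounds are summable, so $N_k$ converges almost surely to a unit upper triangular matrix $N$.

For fixed $n$, the product $Q_{n+1}\cdots Q_k$ is independent of $(N_n,O_n)$ and converges in law to Haar measure. Letting $k$ and then $n$ tend to infinity shows that $(N_k,O_k)$ converges in law to $(N,O)$, where $O$ is Haar distributed and independent of $N$.

**Eigenvalues.** The product $T_k\cdots T_1$ is similar to $N_kO_kD_k$. Write its characteristic polynomial as $\sum_j(-1)^jc_jt^{p-j}$, so that $c_j$ is the sum of its principal $j\times j$ minors. Let $\Delta_j$ denote the leading principal minor, with $\Delta_0=1$. Since the $\gamma_i$ are strictly decreasing,
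$$c_j=\big(\Delta_j(N_kO_k)+o(1)\big)\prod_{i\le j}(D_k)_{ii}.$$

The function $O\mapsto\Delta_j(NO)$ is analytic on the connected group $SO(p)$ and equals 1 at the identity. It is thus nonzero almost surely. Consequently the ratios $\rho_j=c_j/c_{j-1}$ satisfy $|\rho_{j+1}/\rho_j|\to0$ in probability.

At $t=\rho_j/2$ and $t=2\rho_j$, the characteristic polynomial therefore equals
$$(-1)^{j-1}c_{j-1}t^{p-j}(t-\rho_j)(1+o_P(1)).$$
With probability tending to one, it changes sign between these two points for every $j$. This locates $p$ real roots of distinct moduli, with the signs of $\rho_1,\dots,\rho_p$.

The limiting signs are those of $\Delta_j(NO)/\Delta_{j-1}(NO)$, and their product is $+1$. Multiplying $O$ on the right by a diagonal sign matrix $S$ of determinant 1 preserves its law and multiplies the $j$-th sign by $S_{jj}$. The limit is therefore uniform. ∎

Exactly one of the $2^{p-1}$ admissible sign vectors has no negative entry. Hence $q\to1-2^{1-p}=1-2^{2-d}$, which proves part 3. ∎
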